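# Homogeneity Pursuit with Few Rankings: Lower Bounds and Constructions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Panel-CARDS sorts preliminary slope estimates in $R$ ways and penalizes differences within and between neighboring segments. Its oracle theory presupposes that the segmentations form an admissible net. We ask how far apart $K$ groups of $p$-vectors must be for such a net to exist, when the rankings are arbitrary, possibly random, orders chosen independently of the data. Consider Gaussian panels with $N$ units, $T$ periods, orthonormal regressors and equal groups of size $n\ge N^\kappa$, for a fixed $\kappa\in(0,1)$. If $p\ge2R$ and segments hold at most $n^{1-\kappa}$ units, the sharp minimax rate is $K^{(p-R+1)/(Rp)}\sqrt{\ln N/T}$. The lower bound is topological, and explicit random rankings attain it. For one-unit segments, the same rate holds up to logarithms when $p=2R-1>R$, and the power of $K$ disappears when $p\le R$. This determines the exponent for one and two rankings in every dimension. For $R<p<2R-1$ our bounds do not match.

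JEL Classification: C33, C38

Keywords: CARDS; Independence of irrelevant alternatives; Minimax lower bound; Panel structure model; Segmentation net

## 1 Introduction

Latent group models let a researcher pool units with common slopes without knowing in advance which units these are. When the slope is a scalar, sorting is a natural first step, because accurate preliminary estimates place the members of each group next to one another. Vectors have no such canonical order, and one may need several orders so that each group is kept together by at least one of them. This paper measures what a given number of orders can achieve.

The question comes from Wang, Phillips, and Su (2018, WPS hereafter), who extend the CARDS method of Ke, Fan, and Wu (2015) to slope vectors. WPS ask that rankings satisfy independence of irrelevant alternatives (IIA), and they combine $R$ coordinate rankings into a *segmentation net*, with $R=2$ recommended in practice. Their oracle theorem allows the number of groups $K$ to diverge when the minimal distance $b$ between groups satisfies $b\gg(\ln T)\sqrt{K/T}$. Admissibility of the net enters as a separate hypothesis.

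Other approaches use K-means (Bonhomme and Manresa 2015), the classifier-Lasso (Su, Shi, and Phillips 2016), binary segmentation (Ke, Li, and Zhang 2016; Wang and Su 2021), pairwise fusion (Ma and Huang 2017; Mehrabani 2023), or hierarchical clustering (Zhu, Jin, and Han 2026). These papers give sufficient conditions for particular procedures. We know of no earlier result on the separation required by the best possible IIA rankings.

We show that it is governed by the exponent

$$\gamma=\frac{p-R+1}{Rp}.$$

Take a Gaussian orthonormal panel whose groups have equal size, polynomial in $N$, and let segments be polynomially shorter than groups. If $p\ge2R$, an admissible net can be guaranteed with probability approaching one exactly when $b\gg K^\gamma\sqrt{\ln N/T}$. A single ranking therefore needs the factor $K$, which is more than WPS assume. With two well-chosen rankings and $p\ge4$, their factor $\sqrt K$ can be lowered to $K^{(p-1)/(2p)}$ and no further. Two additional lower bounds cover all $R<p$, and one of them allows long segments.

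The closest mathematical work is in geometry. Shifted grids and the orders they induce are studied by Chan (1998) and Chan, Har-Peled, and Jones (2020). Chervonenkis and Kupavskii (2027) prove that $p$ trees are necessary and sufficient to cover finite subsets of $\mathbb R^p$ with bounded stretch. Our easy case $R\ge p$ is a single-scale analogue of their upper bound, and our contribution is the quantitative theory for $R<p$. The lower bounds use an odd-map version of the van Kampen–Flores theorem, obtained by the constraint method of Blagojević, Frick, and Ziegler (2014), and the waist theorem of Gromov (2003). We also extend the cube-coloring theorem of Karasev (2013) and Matdinov (2013), using their filling argument, which goes back to Gromov (2010).

Section 2 describes the model and the new rankings. Section 3 states the results, and Section 4 concludes. The appendices contain all proofs.

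*Notation.* The Euclidean norm is $\|\cdot\|$. The integers $p$ and $R$ are fixed. Positive constants $c,C,n_0,K_0$ depend only on $p$, $R$ and, where it appears, $\kappa$; $c$ and $C$ may change between occurrences. We write $x\asymp y$ if $cy\le x\le Cy$, and $x\gg y$ if $x/y\to\infty$.

## 2 Rankings and Segmentation Nets

This section sets out the problem and constructs the rankings used in the upper bound.

### 2.1 Panel structure models

Let

$$y_{it}=\mathbf x_{it}'\beta_i^0+\mu_i+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T.$$

The units are partitioned into groups $G_1,\dots,G_K$, and $\beta_i^0=\alpha_k\in\mathbb R^p$ for $i\in G_k$. We call $\alpha_k$ the *center* of $G_k$. Let $\tilde\beta_i$ be the unit-by-unit within estimator.

### 2.2 Rankings and admissibility

IIA asks that the relative position of two estimates depend on those two vectors alone. This leads to the following class.

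**Definition 1.** *A ranking is a Borel linear order $\prec$ on $\mathbb R^p$. A design is a jointly measurable random $R$-tuple of rankings, independent of the data. Its law may depend on $N$, $K$, $T$, the separation and the noise level.*

Each ranking sorts the units by $\tilde\beta_i$, with equal vectors sorted by index. Coordinate rankings, random projections and space-filling orders are all included. The dictatorship conclusion in Theorem 2.1 of WPS requires Arrow's ordinal form of IIA, under which only the signs of coordinate differences may be used. We impose neither that form nor unanimity.

A *segmentation* cuts a sorted list into consecutive segments. Following WPS, a group is *properly segmented* if every segment strictly between the first and last segments that meet the group is contained in the group. A net of $R$ segmentations is *admissible* if each group is properly segmented by at least one of them. A single segment holding all units is always admissible and gives exhaustive pairwise fusion, so the question has content only when segments are limited in size.

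**Definition 2.** *For $w\ge1$, the failure event $\mathcal F_w$ is that the $R$ sorted lists admit no admissible net whose segments have at most $w$ units.*

The cuts may thus be chosen with knowledge of the true groups. We have $\mathcal F_w\subset\mathcal F_1$, and $\mathcal F_1$ says that some group is consecutive in none of the lists. Outsiders lying between members of a properly segmented group must belong to its two end segments. Hence

$$\mathcal F_w\text{ occurs if some group has more than }2w\text{ outsiders between its extreme members in every list.}\tag{2.1}$$

### 2.3 Construction of the rankings

Let $2\le R<p$. Choose the unit of length so that the intended bound on estimation errors is $1/4$. The construction has one parameter $L\in[1,\infty]$. Put $J=p+5R$ and draw the following independently:

- uniform unit vectors $u_0,u_1,\dots,u_J$;
- Poisson processes $\Pi_1,\dots,\Pi_J$ on $\mathbb R^2$ with intensity $e^{-h}\,d\xi\,dh$;
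- a uniformly shifted cubic grid of side $L$, if $L<\infty$.

Define the moving maxima and *heights*

$$\Lambda_j(z)=\max_{(\xi,h)\in\Pi_j}\{h-|z-\xi|\},\qquad H_j(x)=\Lambda_j(u_j'x).$$

Let $H^*(x)$ be the $(R-1)$th largest of $H_1(x),\dots,H_J(x)$. Almost surely all these functions are finite and 1-Lipschitz.

The *thresholds* of ranking $r\in\{1,\dots,R\}$ are $r,r+R,r+2R,\dots$. This ranking gives each $x$ a key with three parts:

(a) the smallest of its thresholds that exceeds $H^*(x)$, denoted $t$;

(b) for each $j$, a blank if $H_j(x)\ge t$, and otherwise the component of $\{\Lambda_j<t\}$ containing $u_j'x$;

(c) the grid cell containing $x$, recorded only if $e^t\ge L$.

Order the countably many keys lexicographically. Ranking $r$ sorts by key, then by $u_0'x$, and finally lexicographically by $x$.

The idea is that $R-1$ heights cannot be close to thresholds of all $R$ rankings, so some ranking gives all members of a group the same parts (a) and (b). Two points at distance $d$ usually share a key only if $e^t$ is at least of order $d$. Both must then lie in a set of density about $d^{1-R}$. Their projections on $u_0$ are close with probability about $1/d$, so two groups interleave with probability about $d^{1-2R}$. Part (c) suppresses interleaving at long range, at the price of occasionally splitting a group.

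## 3 Analysis of Segmentation Nets

### 3.1 Assumptions

**Assumption A1.** *$K\ge2$ and $\|\alpha_k-\alpha_l\|\ge b>0$ for all $k\ne l$.*

**Assumption A2.** *Each group has $n=N/K$ units. The errors are i.i.d. $N(0,\sigma^2)$. The regressors are nonrandom, and their demeaned values satisfy $T^{-1}\sum_t\tilde{\mathbf x}_{it}\tilde{\mathbf x}_{it}'=I_p$ for each $i$.*

Under A2 the $\tilde\beta_i$ are independent $N(\beta_i^0,s^2I_p)$ vectors, where $s=\sigma/\sqrt T$. Define the minimax failure probability

$$\mathcal R_w=\inf_{\text{designs}}\ \sup_{\alpha\text{ satisfying A1}}P(\mathcal F_w).$$

The upper bound does not need A2. It applies to any preliminary estimates on the event $\mathcal E_\rho=\{\max_i\|\tilde\beta_i-\beta_i^0\|\le\rho\}$. Both bounds involve the function

$$\Psi(\delta)=\min\left\{K^{2-(2R-1)/p}\,\delta^{2R-1},\ K\delta^{1/\gamma}\right\}.$$

### 3.2 The sharp rate

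We begin with the lower bound.

**Theorem 3.1** *Suppose that A1–A2 hold and $p\ge2R$. Let $\kappa\in(0,1)$, $n\ge n_0$, $1\le w\le n^{1-\kappa}$, and $\delta=s\sqrt{\ln n}/b\le1$. Then*

$$\mathcal R_w\ge1-\exp\{-c\Psi(\delta)\}.$$

The proof uses one prior on the centers for all designs. When $\Psi(\delta)\to\infty$, every design in a menu of bounded size therefore fails simultaneously with probability approaching one. This covers the rule of WPS that selects $R$ coordinates by their sample variances.

The next theorem gives the matching upper bound.

**Theorem 3.2** *Suppose that A1 holds and $0<\delta=\rho/b\le1$. There is a design, depending only on $(p,R,K,b,\rho)$, such that*

$$P(\mathcal F_1\cap\mathcal E_\rho)\le\begin{cases}C\Psi(\delta),&p\ge2R,\\ CK\delta^{2R-1}\ln K,&R<p=2R-1,\\ CK\delta^{2R-1},&R<p<2R-1,\\ 0,&p\le R\text{ and }\delta<1/(4p^{3/2}).\end{cases}$$

Together the two theorems locate the threshold.

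**Corollary 3.3** *Suppose that A1–A2 hold and $p\ge2R$. Fix $\kappa\in(0,1)$ and let $N\to\infty$ with $n\ge N^\kappa$, $1\le w\le n^{1-\kappa}$, and $b\ge s\sqrt{\ln N}$. Put*

$$b^*=\sigma K^{\gamma}\sqrt{\ln N/T}.$$

*Then $\mathcal R_w\to0$ if and only if $b/b^*\to\infty$. If $b/b^*\to0$, then $\mathcal R_w\to1$.*

For example, let $K\asymp T^{1/2}$, $n=T$, $b=T^{-1/8}$ and $\sigma=1$. These values satisfy the conditions of WPS on $N$, $K$ and $b$. Yet for $R=1$ and $p\ge2$ we have $\mathcal R_w\to1$ whenever $w\le n^{1-\kappa}$. For $R=2$, Theorem 3.2 shows that their conditions suffice under A2 in every dimension.

The factor $K^\gamma$ is a cost of IIA, and not of the classification problem itself. On $\mathcal E_\rho$, joining estimates within distance $2\rho$ recovers the groups as soon as $b>4\rho$. Our lower bounds concern admissibility, which is a sufficient condition in the oracle theory. The upper bound carries over to the estimator as follows.

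**Proposition 3.4** *Suppose that A1–A2 hold and $b>(a+2)\rho$, where $a$ is the SCAD constant. Use one-unit segments and penalty level $\lambda_1=\rho$ in the objective function (2.10) of WPS. On $\mathcal E_\rho\setminus\mathcal F_1$, the oracle estimator is a strict local minimizer.*

This objective has only $R(N-1)$ penalty terms.

### 3.3 Smaller dimensions and longer segments

The last theorem applies to every $R<p$.

**Theorem 3.5** *Suppose that A1–A2 hold, $R<p$, and $n\ge n_0$.*

*(i) If $K\ge K_0$ and $b\le c\,sK^\gamma(\ln K)^{-1/p}$, then $\mathcal R_1\ge1/32$.*

*(ii) If $b\ge s$, $g:=K^{1-R/p}(s/b)^R\ge C$, and $w\le c\,ng$, then $\mathcal R_w\ge1/2$.*

By part (ii), segments as long as a fixed multiple of the group size still require $b\ge c\,sK^{1/R-1/p}$ for large $K$. This exponent is only $1/(Rp)$ below $\gamma$.

Since $\gamma=1/(2R-1)$ at $p=2R-1$, part (i) and Theorem 3.2 give the following powers of $K$ for one-unit segments, up to logarithmic factors.

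| Dimension | Exponent of $K$ in the required separation |
|---|---|
| $p\le R$ | $0$ |
| $R<p<2R-1$ | between $\gamma$ and $1/(2R-1)$ |
| $p\ge2R-1$ and $p>R$ | $\gamma$ |

The middle row is empty for $R\le2$. With two rankings, the exponent is $0$ for $p\le2$ and $(p-1)/(2p)$ for $p\ge3$.

## 4 Conclusion

In the Gaussian benchmark with short segments and $p\ge2R$, obtaining an admissible net from $R$ IIA rankings costs exactly a factor $K^\gamma$ in separation. Three questions remain open: the exponent for $R<p<2R-1$, the logarithmic factors at $p=2R-1$, and the sharp rate for segments comparable to the groups in size. The first unresolved exponent is at $(R,p)=(3,4)$, where it lies between $1/6$ and $1/5$.

## A Proofs of the Main Results

For each lower bound we give a prior on the centers that does not depend on the design. By Fubini's theorem it suffices to bound the average failure probability for fixed rankings. Centers not explicitly placed by the prior are put at distance at least $b$ from all others.

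Write $P_x=N(x,s^2I_p)$. By Pinsker's inequality, the total variation distance between $P_x$ and $P_y$ is at most $\|x-y\|/(2s)$.

If $X$ has an atomless law and $F(u)=P(X\prec u)$, then $F(X)$ is uniform on $[0,1]$. Indeed, $\mathbb EF(X)^j=1/(j+1)$, the probability that $X$ is the largest of $j+1$ independent copies. Also, $F(u)<F(v)$ implies $u\prec v$.

Let $X,X'\sim P_x$ and $Y\sim P_y$ be independent, and let $q_r(x,y)$ be the probability that $Y$ lies between $X$ and $X'$ in ranking $r$. We say that $x$ and $y$ *conflict* if

$$\min_rq_r(x,y)\ge1/4\quad\text{or}\quad\min_rq_r(y,x)\ge1/4.$$

Write $[v_I]$ for the convex hull of $\{v_i:i\in I\}$. The proof of Theorem 3.1 rests on two lemmas.

**Lemma A.1** *For any $v_1,\dots,v_{2R+2}\in\mathbb R^p$ there are disjoint index sets $I,I'$ of sizes $R+1$ and $R$ such that a point of $[v_I]$ conflicts with a point of $[v_{I'}]$.*

**Proof.** Put $f_r(x,y)=P(X\prec_rY)-1/2$ and $g_r(x,y)=q_r(x,y)-q_r(y,x)$. The map

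$$\Phi=(f_1,\dots,f_R,\ g_1-g_R,\dots,g_{R-1}-g_R)\in\mathbb R^{2R-1}$$

is continuous and satisfies $\Phi(y,x)=-\Phi(x,y)$.

We first show that each zero of $\Phi$ is a conflict. Let $U=P(X\prec_rY\mid Y)$ and $V=P(X\prec_rY\mid X)$. At a zero both have mean $1/2$, so

$$q_r(x,y)=2\mathbb E[U(1-U)]=\tfrac12-2\operatorname{Var}U,\qquad q_r(y,x)=\tfrac12-2\operatorname{Var}V.$$

The variables $U-1/2$ and $V-1/2$ are projections of $\mathbf 1\{X\prec_rY\}-1/2$ on orthogonal subspaces. Thus $\operatorname{Var}U+\operatorname{Var}V\le1/4$, and $q_r(x,y)+q_r(y,x)\ge1/2$. All the $g_r$ are equal, so the same one of the two terms is at least $1/4$ for every $r$.

Now consider the $2R$-dimensional sphere

$$S=\Big\{z\in\mathbb R^{2R+2}:\sum_i z_i=0,\ \sum_i|z_i|=2\Big\}.$$

Set $x(z)=\sum_i z_i^+v_i$ and $y(z)=\sum_i z_i^-v_i$. Let $O\subset S$ consist of the points with at least $R+2$ positive coordinates, together with those having $R+1$ coordinates of each sign and $z_1>0$. The sets $O$ and $-O$ are open and disjoint. Hence

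$$\chi(z)=\operatorname{dist}(z,S\setminus O)-\operatorname{dist}(-z,S\setminus O)$$

is continuous, odd, and nonzero on $O\cup(-O)$.

By the Borsuk–Ulam theorem, the odd map $z\mapsto(\Phi(x(z),y(z)),\chi(z))\in\mathbb R^{2R}$ has a zero. There the positive and negative supports each have size at most $R+1$, and one has size at most $R$. Enlarge them to disjoint sets $I$ and $I'$. ■

**Lemma A.2** *Let $v_1,v_2,\dots$ be independent and uniform on a cube of side $m\ge1$.*

*(i) If $|I|=j+1\le R+1$, then $[v_I]$ meets a given set of diameter at most $2\sqrt p$ with probability at most $Cm^{j-p}$.*

*(ii) If $I,I'$ are disjoint of sizes $R+1$ and $R$, and $0<\eta<1$, then $P\{\operatorname{dist}([v_I],[v_{I'}])\le\eta m\}\le C\eta^{p-2R+1}$.*

**Proof.** A fixed convex combination of at most $R+1$ of the $v_i$ has density at most $Cm^{-p}$, because one weight is at least $1/(R+1)$. For (i), take a $1/m$-net of the weights with at most $Cm^j$ elements. Some combination in the net must fall in a fixed ball of radius $C$. For (ii), take an $\eta$-net of pairs of weights with at most $C\eta^{1-2R}$ elements. For some pair, the two independent combinations must lie within $C\eta m$ of each other. Union bounds give both claims. ■

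**Proof of Theorem 3.1.** Choose the unit of length so that $s^2=4p/(\kappa\ln n)$. Then $b=2\sqrt{p/\kappa}/\delta\ge2\sqrt p$. For a large constant $A$, set

$$M=\min\left\{K,\left\lceil2\delta^{-p(R-1)/(p-R+1)}\right\rceil\right\},\qquad m=\lceil AbM^{1/p}\rceil,\qquad\mu_0=M^2m^{1-2R}.$$

These definitions give

$$2\le M\le3m^{R-1},\qquad\mu_0\le9,\qquad\frac KM\mu_0\asymp KM^{1-(2R-1)/p}\delta^{2R-1}\asymp\Psi(\delta).\tag{A.1}$$

*Step 1: many conflicts with bounded degrees.* Divide $[0,m]^p$ into unit cubes. Let $\Gamma$ be the graph joining two cubes if they are at distance at least $b$ and contain conflicting points. Let $\Gamma'$ be a maximal subgraph with degrees at most $\Delta=m^{p-R+1}$, and let $E$ be its number of edges. Every edge of $\Gamma\setminus\Gamma'$ touches one of the at most $2E/\Delta$ vertices having degree $\Delta$ in $\Gamma'$.

Draw $v_1,\dots,v_{2R+2}$ uniformly from $[0,m]^p$. Since $p\ge2R$ and $A$ is large, Lemma A.2(ii) shows that, with probability at least $1/2$, all pairs $[v_I],[v_{I'}]$ are more than $2b\ge b+2\sqrt p$ apart. On that event, Lemma A.1 supplies a pair that meets the two ends of an edge of $\Gamma$. Lemma A.2(i) and the independence of disjoint vertex sets yield

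$$\tfrac12\le CE\,m^{R-p}m^{R-1-p}+C(E/\Delta)\,m^{R-p}.$$

Hence $E\ge cm^{2p-2R+1}$.

*Step 2: the prior in one block.* Draw $M$ independent uniform points in $[0,m]^p$. Retain as centers those at distance at least $b$ from all the others. Let $W$ count the pairs of points whose cubes are adjacent in $\Gamma'$, and let $W'$ count those pairs in which both points are retained. Then $\mu:=\mathbb EW=M(M-1)Em^{-2p}\ge c\mu_0$. By the degree bound and (A.1),

$$\mathbb EW^2\le\mu+\mu^2+2M\Delta m^{-p}\mu\le\mu^2+7\mu.$$

Given an adjacent pair, both points are retained with probability at least $1-2M(2b/m)^p\ge1/2$. The Cauchy–Schwarz inequality now gives

$$P(W'>0)\ge\frac{(\mu/2)^2}{\mu^2+7\mu}\ge c\mu_0.$$

*Step 3: from a conflict to failure.* Suppose that $W'>0$. Then there are centers $\alpha_k,\alpha_l$ within $\sqrt p$ of points $x,y$ with $\min_rq_r(x,y)\ge1/4$.

By Cauchy–Schwarz, shifting the mean of a Gaussian vector with covariance $s^2I$ by $h$ turns a probability $\pi$ into one that is at least $\pi^2e^{-\|h\|^2/s^2}$. Apply this to $(X,X',Y)$, for which $\|h\|^2\le3p$. We obtain

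$$q_r(\alpha_k,\alpha_l)\ge q:=n^{-3\kappa/4}/16\quad\text{for all }r.$$

Fix $r$. Let $F(u)=P_{\alpha_k}(X\prec_ru)$ and $Y\sim P_{\alpha_l}$. Since $2\mathbb E[F(Y)(1-F(Y))]\ge q$, we have

$$P\{q/4<F(Y)<1-q/4\}\ge q.$$

By Chebyshev's inequality, at least $nq/2$ members of $G_l$ have $F$-values in this interval, except with probability at most $4/(nq)$. The group $G_k$ has members on both sides of the interval, except with probability at most $2(1-q/4)^n$. For $n\ge n_0$ these events hold for all $r$ with probability at least $1/2$, and $nq/2>2w$. By (2.1), the groups in this block cause $\mathcal F_w$ with probability at least $c\mu_0$.

*Step 4: independent blocks.* Repeat Step 2 independently in $\lfloor K/M\rfloor$ cubes of side $m$ at mutual distance at least $b$. Steps 1–3 apply to each cube, and the resulting events are independent. Thus $P(\mathcal F_w)\ge1-\exp(-cK\mu_0/M)$, and (A.1) completes the proof. ■

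**Proof of Theorem 3.2.** Work on $\mathcal E_\rho$, and let $B_k$ be the closed ball of radius $\rho$ about $\alpha_k$. We may assume $\delta\le1/4$, since otherwise the first three bounds exceed one for large $C$.

*The case $R\ge p$.* Put $h=3p\rho$. For $r\le p$, sort lexicographically by $(\lfloor x_j/h-r/p\rfloor)_{j<p}$, then by $x_p$, and then lexicographically by $x$. In each of the first $p-1$ coordinates, $B_k$ meets a cell boundary for at most one $r$. So for some $r$ all the integer parts are constant on $B_k$. An outsider between two members in that ranking lies within $\sqrt p\,h$ of $\alpha_k$. Its center then lies within $4p^{3/2}\rho<b$ of $\alpha_k$, contradicting A1.

*The case $R=1<p$.* Sort by the cells of a uniformly shifted cubic grid with cell diameter $b/2$, and lexicographically within cells. The grid splits $B_k$ with probability at most $C\delta$. Otherwise the cell containing $B_k$ has no outsider. The failure probability is at most $CK\delta=C\Psi(\delta)$.

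*The case $2\le R<p$.* Use the design of Section 2.3, with $\rho=1/4$ and $b=1/(4\delta)\ge1$.

Fix $k$. Each of the $R-1$ largest heights at $\alpha_k$ is at distance less than $1/2$ from at most one integer. Hence some ranking $r$ has all its thresholds at distance at least $1/2$ from these heights. Let $t$ be part (a) of the key of $\alpha_k$ in that ranking. All $J$ heights at $\alpha_k$ differ from $t$ by at least $1/2$. By the Lipschitz property and the connectedness of $B_k$, parts (a) and (b) of the key are constant on $B_k$. So $G_k$ is consecutive in ranking $r$ unless one of two events occurs:

- *A split:* $e^t\ge L$ and the grid cuts $B_k$.
- *A collision with some $l\ne k$:* a point $y\in B_l$ has the same key as $\alpha_k$, and $|u_0'(y-\alpha_k)|\le1/4$.

The expected number of Poisson points with $h-|z-\xi|\ge\tau$ is $2e^{-\tau}$. Thus $P\{H_j(x)\ge\tau\}\le2e^{-\tau}$ and $P\{H^*(x)\ge\tau\}\le Ce^{-(R-1)\tau}$. If $t>R$, then $H^*(\alpha_k)\ge t-R$. The grid is independent of the heights, so

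$$P(\text{split})\le CL^{1-R}L^{-1}=CL^{-R}.\tag{A.2}$$

Now fix $l$ and put $d=\|\alpha_k-\alpha_l\|\ge1$. Since $p\ge3$, the variable $D_j=u_j'(\alpha_k-\alpha_l)$ has density at most $C/d$. The heights $H_j(\alpha_k)$ and $H_j(\alpha_l)$ can both reach $\tau$ either through two distinct Poisson points or through a single one. Hence

$$P\{H_j(\alpha_k)\ge\tau,\ H_j(\alpha_l)\ge\tau\}\le4e^{-2\tau}+2e^{-\tau}\mathbb Ee^{-|D_j|/2}\le Ce^{-\tau}(e^{-\tau}+d^{-1}).\tag{A.3}$$

A collision at a given level $t\ge1$ has three consequences.

1. $|D_0|\le1/2$, which has probability at most $C/d$.
2. If $t>R$, there are index sets $I,I'$ of size $R-1$ with $H_j(\alpha_k)\ge t-R-1$ for $j\in I$ and $H_j(\alpha_l)\ge t-R-1$ for $j\in I'$. For given $I,I'$, independence over $j$ and (A.3) bound the probability by $Ce^{-(R-1)t}(e^{-t}+d^{-1})^{R-1}$. If $t\le R$, take $I=I'=\emptyset$, and the bound is trivial.
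3. The key has at most $R-2$ blanks, so at least $J-3R+4\ge p+2R-2$ indices outside $I\cup I'$ are not blank. For each of them, $\Pi_j$ has no point with $h\ge t$ over the interval of length $(|D_j|-1/4)^+$ running from $u_j'\alpha_k$ toward $u_j'\alpha_l$. For a given $j$ this has probability $\mathbb E\exp\{-e^{-t}(|D_j|-1/4)^+\}\le C\min\{1,e^t/d\}$.

For fixed index sets these conditions involve independent variables, and there are at most $C$ choices of index sets. A collision at level $t$ therefore has probability at most

$$Cd^{-1}e^{-(R-1)t}(e^{-t}+d^{-1})^{R-1}\min\{1,e^t/d\}^{p+2R-2}.$$

This is at most $Cd^{-R}e^{-(R-1)t}$ when $e^t\ge d$, and at most $Cd^{1-2R}(e^t/d)^p$ when $e^t<d$. If $d>2\sqrt pL$, part (c) of the key excludes all levels with $e^t\ge L$. Summing the geometric series gives

$$P(\text{collision with }l)\le Cd^{1-2R}\min\{1,(L/d)^p\}.\tag{A.4}$$

By a volume comparison, the $i$th nearest center to $\alpha_k$ is at distance at least $cbi^{1/p}$. Summing (A.2) and (A.4) over the groups,

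$$P(\mathcal F_1\cap\mathcal E_\rho)\le CK\left[L^{-R}+\delta^{2R-1}\sum_{i=1}^Ki^{-(2R-1)/p}\min\left\{1,\frac{(L/b)^p}{i}\right\}\right].$$

Taking $L=\infty$ gives the two bounds for $R<p<2R$. For $p\ge2R$ it gives $CK^{2-(2R-1)/p}\delta^{2R-1}$. In that case we may instead take $L=bM^{1/p}$ with $M=\delta^{-p(R-1)/(p-R+1)}$. The sum is then at most $CM^{1-(2R-1)/p}$, and both terms in brackets are at most $C\delta^{1/\gamma}$. The better of the two choices gives $C\Psi(\delta)$. ■

**Proof of Corollary 3.3.** Put $v=K^\gamma\delta$. Since $2-(2R-1)/p\ge(2R-1)\gamma$,

$$\min\{v^{2R-1},v^{1/\gamma}\}\le\Psi(\delta)\le v^{1/\gamma}.$$

With $\rho=2s\sqrt{p\ln N}$, the Gaussian tail bound gives $P(\mathcal E_\rho^c)\le2p/N$. Because $\ln n\asymp\ln N$, we have $v\asymp b^*/b$ in both Theorem 3.1 and Theorem 3.2. The claims follow. ■

**Proof of Proposition 3.4.** Up to a constant, the loss is $(2N)^{-1}\sum_i\|\beta_i-\tilde\beta_i\|^2$. The oracle estimator assigns each group its mean $\hat\alpha_k$. Perturb it by a small vector $u=(u_1,\dots,u_N)$. Penalties across groups stay constant because $\|\hat\alpha_k-\hat\alpha_l\|_1\ge b-2\rho>a\rho$. Each penalty within a group equals $\rho\|u_i-u_j\|_1$.

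List $G_k$ as $i_1,\dots,i_n$ in a ranking where it is consecutive. Its residuals $\tilde\beta_i-\hat\alpha_k$ sum to zero, and their partial sums have norm at most $2n\rho\le N\rho$. Summation by parts gives

$$\frac1N\Big|\sum_{i\in G_k}(\tilde\beta_i-\hat\alpha_k)'u_i\Big|\le\rho\sum_{j<n}\|u_{i_j}-u_{i_{j+1}}\|_1.$$

The penalty thus dominates the linear term, and the objective increases by at least $\|u\|^2/(2N)$. ■

**Proof of Theorem 3.5(i).** Choose units so that $s=5\sqrt p$. Then $P_x$ and $P_y$ differ by at most $1/10$ in total variation whenever $\|x-y\|_\infty\le1$. Decreasing $b$ enlarges the parameter set, so we may take $b=c_0K^\gamma(\ln K)^{-1/p}$ with $c_0$ small. With $c_1$ from Lemma B.1 and a large constant $C_1$, put

$$V=C_1b^p\ln K,\qquad m=\left\lceil(V/c_1)^{1/(p-R+1)}\right\rceil,\qquad D=b\left\lfloor(K/2)^{1/p}\right\rfloor.$$

As $K\to\infty$ we have $D\gg m\gg b\gg1$. The ratio $m^R/K$ can be made arbitrarily small by the choice of $c_0$.

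*Step 1: markers.* Divide $\Omega=[0,D]^p$ into at most $K/2$ boxes of side $b$. Give each box an independent fair coin and an independent uniform point. Retain the point as a center if its coin shows heads and the coins of all other boxes within distance $20b$ show tails. Let $\mathcal Y$ be the set of retained centers. Call the estimate of the first member of each such group a *marker*.

Let $\nu=\int_\Omega P_x\,dx$. A box $Q$ supplies a marker in a set $S$ with probability at least $cb^{-p}\int_QP_x(S)\,dx$. The boxes can be split into $C$ classes within which these events are independent. Hence $S$ contains no marker with probability at most $\exp\{-c\nu(S)/b^p\}$.

Cut each ranking into at most $K$ consecutive intervals of $\nu$-measure $V/4$, followed by a smaller remainder. For large $C_1$, every full interval contains a marker with probability at least $1/2$. Condition on $\mathcal Y$ and on markers with this property. Each *gap*, meaning a maximal marker-free interval of a ranking, then has $\nu$-measure at most $V/2$.

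*Step 2: exposed locations.* Consider lattice points $z$ with $z+[0,1]^p\subset\Omega$. If some gap of some ranking has $P_z$-probability at least $3/4$, label $z$ by one such ranking and gap. Otherwise call $z$ *exposed* and give it a label of its own.

Each point labeled by a gap contributes more than $1/2$ to the $\nu$-measure of that gap. So every label is used at most $V$ times. Two neighboring lattice points labeled through the same ranking have the same gap, because $3/4+3/4-1/10>1$. Every rainbow clique, in the sense of Appendix B, therefore contains an exposed point.

Put $B=4b$. Pack at least $c(D/m)^p$ cubes of side $m$ so that their $3B$-neighborhoods are disjoint subsets of $\Omega$, and apply Lemma B.1 to each. A lattice point belongs to at most $C$ cliques. We obtain at least $cD^pm^{-R}$ exposed points at distance at least $3b$ from $\mathcal Y$. Let $U$ be the union of their unit cubes.

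Let $z$ be exposed. In each ranking, the first marker at which the $P_z$-distribution function reaches $1/8$ has probability at least $1/8$ on each side. For a center in $z+[0,1]^p$, both probabilities are at least $1/40$. If $n\ge n_0$, a new group centered in $U$ thus straddles a marker in every ranking with probability at least $1/2$.

*Step 3: new groups.* Draw $M=\lfloor c_2K\rfloor$ further uniform points in $\Omega$, where $c_2\le1/2$ is small enough that $M(2b/D)^p\le1/2$. Retain those at distance at least $b$ from $\mathcal Y$ and from one another.

The number of these points in $U$ has mean $\mu\ge cMm^{-R}$, which is at least one for small $c_0$. Its second moment is at most $\mu+\mu^2$. Each such point is retained with conditional probability at least $1/2$. By Cauchy–Schwarz, $U$ contains a retained center with probability at least $(\mu/2)^2/(\mu+\mu^2)\ge1/8$. Altogether, $P(\mathcal F_1)\ge\frac12\cdot\frac18\cdot\frac12$. ■

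**Proof of Theorem 3.5(ii).** We use the Gaussian waist theorem (Gromov 2003; Klartag 2017, Theorem 1.1). It states that every continuous map $\mathbb R^p\to\mathbb R^R$, $R\le p$, has a fiber whose $\epsilon$-neighborhood has standard Gaussian measure at least that of the centered $\epsilon$-ball in $\mathbb R^R$, for all $\epsilon>0$.

Choose units so that $s=1$, and let $F_r(u)=P_0(X\prec_ru)$. Under $P_x$ the law of $F_r(X)$ is equivalent to the uniform law. Its quartiles are therefore unique and continuous in $x$.

Apply the waist theorem, after rescaling, to the vector of the $R$ medians. Put $D=AbK^{1/p}$ with $A$ a large constant. There is a fiber such that an $N(0,D^2I_p)$ point falls within $1/4$ of it with probability $\pi\ge cD^{-R}$. Thus $K\pi\ge cg$.

Draw $K$ such points independently, and retain those at distance at least $b$ from the others. For large $A$, each is discarded with conditional probability at most $1/40$. Chebyshev's and Markov's inequalities show that, with probability at least $4/5$, there are $M\ge K\pi/4$ retained centers within $1/4$ of points $x_1,\dots,x_M$ of the fiber.

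For each $r$, mark the $\lfloor M/(2R)\rfloor$ indices whose points have the shortest interquartile intervals for $F_r$. Some index $k$ is never marked. Let $l$ be marked for $r$. The intervals of $x_k$ and $x_l$ share their median, and that of $x_k$ is at least as long. It therefore contains the part of the interval of $x_l$ on one side of the median.

By the total variation bound, each member of $G_l$ falls in the interval of $x_k$ with probability at least $1/8$. Each member of $G_k$ falls on either given side of it with probability at least $1/8$. For $n\ge n_0$ and $g\ge C$, with probability at least $4/5$ every ranking places at least $n\lfloor M/(2R)\rfloor/16$ outsiders between members of $G_k$. Since $(4/5)^2>1/2$, the result follows from (2.1). ■

## B A Technical Lemma

A *clique* is a subset of $\mathbb Z^p$ of $\ell_\infty$-diameter at most one. It is *rainbow* if it consists of $R+1$ points with distinct labels. The theorem of Karasev (2013) and Matdinov (2013) gives one rainbow clique when all label classes are small. The next lemma counts such cliques and allows holes in the cube.

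**Lemma B.1** *Let $1\le R<p$. There is $c_1>0$ with the following property. Let $Q$ be a cube of side $m\ge1$, let $B\ge\sqrt p$, and let $\mathcal Y$ be a finite set whose points are more than $4B$ apart. Let $Z$ consist of the lattice points within $2B$ of $Q$ and at distance at least $B-\sqrt p$ from $\mathcal Y$. Any labeling of $Z$ that uses each label at most $c_1m^{p-R+1}$ times has at least $c_1m^{p-R}$ rainbow cliques.*

**Proof.** *Step 1: parities.* Let $\psi$ move a point at distance $r\in(0,2B)$ from $\mathcal Y$ radially to distance $B+r/2$, and fix all other points of $\mathbb R^p\setminus\mathcal Y$. Then $\psi$ is continuous off $\mathcal Y$. Its inverse is 2-Lipschitz, being the restriction of the radial map that collapses each $B$-ball to its center.

For $x\in Q\setminus\mathcal Y$, let $f(x)\in Z$ be the coordinatewise floor of $\psi(x)$. The fibers of $f$ have diameter at most $2\sqrt p$. Give $x$ the label of $f(x)$, and give the points of $Q\cap\mathcal Y$ any label already in use.

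For a measurable $\varphi:Q^{j+1}\to\mathbb Z_2$, let $|\varphi|$ be the probability that $\varphi=1$ at independent uniform arguments. Define

$$d\varphi(v_0,\dots,v_{j+1})=\sum_i\varphi(v_0,\dots,\widehat{v_i},\dots,v_{j+1}).$$

Fix a large integer $k$. For a set $A$ of $j+1\le R+1$ labels, let $\varphi_A(v_0,\dots,v_j)$ be the parity of the number of $j$-simplices in the $k$th barycentric subdivision of $[v_0,\dots,v_j]$ whose vertices carry exactly the labels in $A$.

Write $A'\gtrdot A$ if $A'$ is $A$ with one more label. Counting facets labeled by $A$, as in Sperner's lemma, gives

$$d\varphi_A=\sum_{A'\gtrdot A}\varphi_{A'}\qquad(1\le|A|\le R).\tag{B.1}$$

Indeed, interior facets are counted twice, and a small simplex has an odd number of such facets exactly when its label set is some $A'\gtrdot A$.

Since $j\le R<p$, a random $j$-simplex almost surely avoids $\mathcal Y$, and $\psi$ is then uniformly continuous on it. With probability tending to one as $k\to\infty$, $f$ maps the vertices of every small simplex into a clique. Let $n_A$ count the cliques labeled bijectively by $A$. Lemma A.2(i) gives

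$$|\varphi_A|\le Cn_Am^{j-p}+o(1)\qquad(k\to\infty).\tag{B.2}$$

There are finitely many sets $A$, so the error terms remain $o(1)$ when summed.

*Step 2: filling.* Let $g$ be a function of at least two arguments, and let $v\in Q$. The functions $h=g(v,\cdot)$ and $e=dg(v,\cdot)$ satisfy $g=dh+e$. The averages of $|h|$ and $|e|$ over $v$ are $|g|$ and $|dg|$. By Markov's inequality we can choose $v$ so that

$$g=dh+e,\qquad|h|\le3|g|,\qquad|e|\le3|dg|.\tag{B.3}$$

For $|A|=R+1$, set $h_A=0$ and $e_A=\varphi_A$. For $|A|=R,R-1,\dots,1$ in turn, set

$$g_A=\varphi_A+\sum_{A'\gtrdot A}h_{A'},$$

and if $|A|\ge2$ choose $h_A,e_A$ by applying (B.3) to $g_A$. Then

$$dg_A=\sum_{A'\gtrdot A}(\varphi_{A'}+dh_{A'})=\sum_{A'\gtrdot A}e_{A'}.\tag{B.4}$$

For $|A|=R$ this is (B.1). For smaller $A$ we use $\varphi_{A'}+dh_{A'}=e_{A'}+\sum_{A''\gtrdot A'}h_{A''}$, and each $A''$ appears twice in the resulting double sum.

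*Step 3: counting.* Write $g_a$ for $g_{\{a\}}$. Each set of labels has at most $R+1$ immediate subsets. Iterating $|h_A|\le3|g_A|$ and using (B.2), we obtain for every label $a$

$$|g_a|\le C\sum_{A\ni a,\ |A|\le R}|\varphi_A|\le Cc_1m^{p-R+1}m^{R-1-p}+o(1)\le\tfrac12,$$

provided $c_1$ is small and $k$ is large. Hence $|dg_a|=2|g_a|(1-|g_a|)\ge|g_a|$.

Also $\sum_ag_a=\sum_a\varphi_{\{a\}}=1$, because each $h_A$ with $|A|=2$ appears twice. Iterating (B.4) with $|e_A|\le3|dg_A|$ now yields

$$1\le\sum_a|g_a|\le\sum_a|dg_a|\le C\sum_{|A|=R+1}|\varphi_A|\le Cm^{R-p}\sum_{|A|=R+1}n_A+o(1).$$

The last sum is the number of rainbow cliques. Let $k\to\infty$ and decrease $c_1$ if necessary. ■
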